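\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\overset{\mathrm{law}}{\longrightarrow}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Stable fluctuations of outliers]{Localized perturbation of sparse non-Hermitian random matrices: stable and semistable fluctuations of outliers}
\author{Claude}
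\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a directed Erd\H{o}s--R\'enyi matrix of constant mean degree $d>1$, with i.i.d.\ nonzero complex weights $\xi$ of finite variance. We add a finite rank perturbation of fixed Jordan type, with bounded generalized eigenvectors supported on $o(\sqrt n)$ coordinates. For every spike $\theta$ with $|\theta|^2>d\,\E|\xi|^2$, outside an explicit countable set, we determine the fluctuations of the resulting outliers. They are governed by the root $\alpha\in(0,2)$ of $d\,\E|\xi|^\alpha=|\theta|^\alpha$. A spike on one diagonal entry fluctuates on the scale $n^{-1/\alpha}$, which is polynomially smaller than the scale $n^{-1/2}$ of dense matrices. The limit is a mixture of $\alpha$-stable laws when $\xi$ has a density, and no nondegenerate limit exists when $\xi=1$. We also compute, to order $\log n$, the distribution of the outliers created by one polynomially large off-diagonal entry.
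\end{abstract}

\maketitle

\section{Introduction}

Fix $d>1$ and a complex random variable $\xi$ with
\begin{equation}\label{assumption}
\PP(\xi=0)=0,\qquad \E|\xi|^2<\infty .
\end{equation}
Let $A_n=(a_{ij})$ be the $n\times n$ matrix with entries $a_{ij}=b_{ij}\xi_{ij}$, where the $b_{ij}$ are $\operatorname{Ber}(d/n)$, the $\xi_{ij}$ are copies of $\xi$, and all these variables are independent. We view $A_n$ as a weighted digraph with an edge $i\to j$ whenever $a_{ij}\ne0$. These assumptions hold throughout the paper, and we put
$$
\kappa=d\,\E\xi,\qquad \rho=(d\,\E|\xi|^2)^{1/2}.
$$

For a dense i.i.d.\ matrix with four moments, Tao \cite{Tao} proved that the outliers created by a perturbation of bounded rank and norm converge to the eigenvalues of the perturbation. Their fluctuations were studied in \cite{BC,Raj}, and in \cite{BGR} for the single ring model. A Jordan block of size $p$ gives fluctuations of order $n^{-1/(2p)}$, wherever its eigenvalue lies outside the bulk.

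In the sparse model with $\xi=1$, one eigenvalue is close to $d$ and the others have modulus at most $\sqrt d+o(1)$ \cite{BCN,Coste}; see also \cite{CZ} for the spectral edge. The work \cite{BCN} treats more generally the outliers that come from a delocalized low rank mean. For diverging degree, see \cite{HLN} for the location of outliers under additive perturbations, and \cite{HP} for the fluctuations of outliers due to the mean. Closest to our setting is the work of Han \cite[Theorem 1.4]{Han}. For $\xi=1$ and a perturbation with boundedly many nonzero entries, all bounded, it shows that each limiting eigenvalue $\theta$ of the perturbation with $|\theta|>\sqrt d$ attracts an outlier. To first order, then, such a perturbation acts on a sparse matrix just as it does on a dense one.

We ask how far the outlier is from $\theta$. To our knowledge, neither the scale nor the law of this distance was known at constant degree. We find both, for general weights and for perturbations with up to $o(\sqrt n)$ nonzero rows and columns. Unlike in the dense case, the exponent of the scale varies continuously with $|\theta|$, and the fluctuations are heavy-tailed. The same analysis describes what a single large entry does to the spectrum.

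\subsection{The exponent and the limit law}
Let $|\theta|>\rho$ and $\zeta=\xi/\theta$. The convex function $s\mapsto d\,\E|\zeta|^s$ is larger than one at $s=0$ and smaller than one at $s=2$. So there is a unique $\alpha=\alpha(|\theta|)\in(0,2)$ with
\begin{equation}\label{alpha}
d\,\E|\zeta|^\alpha=1,\qquad\text{and}\qquad m=m(|\theta|):=-d\,\E\big[|\zeta|^\alpha\log|\zeta|\big]\in(0,\infty).
\end{equation}
The function $\alpha(\cdot)$ is smooth and decreases to $0$ at infinity. We call $\theta$ \emph{regular} if
$$
|\theta|>\rho,\qquad \theta\ne\kappa,\qquad \PP(\xi_1\cdots\xi_k=\theta^k)=0\quad\text{for all }k\ge1,
$$
where the $\xi_i$ are independent copies of $\xi$. The last two conditions exclude countably many points. The last one is automatic if $\xi=1$ or if $\xi$ has no atoms.

Fix a regular $\theta$. The limit law has two ingredients. For the first, take a Galton--Watson tree with $\operatorname{Poi}(d)$ offspring, and put independent copies of $\xi$ on its edges. Let $w_x$ be the product of the variables $\xi/\theta$ along the path from the root to $x$, and set
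$$
W=\lim_{k\to\infty}\ \sum_{x\text{ in generation }k}|w_x|^\alpha .
$$
Since $m>0$ and the sum over the first generation is in $L^{2/\alpha}$, Biggins' theorem \cite{Biggins,Lyons} gives $\E W=1$ and $\PP(W>0)=\varsigma$, where $\varsigma$ is the survival probability of the tree.

For the second, let $\UU$ be the closed subgroup of $\CC^*$ generated by the support of $\zeta$. It is not compact. Let $\mathsf h$ be its Haar measure, normalized by $\mathsf h\{1\le|y|\le e^s\}\sim s$ as $s\to\infty$, and put
$$
\nu(dy)=m^{-1}|y|^{-\alpha}\,\mathsf h(dy).
$$
Let $(Z(s))_{s\ge0}$ be the complex L\'evy process with no Gaussian part and L\'evy measure $\nu$ that satisfies
\begin{equation}\label{scaling}
uZ(s)\overset{\mathrm{law}}{=}Z(|u|^\alpha s),\qquad u\in\UU .
\end{equation}
It exists and is unique by Lemma \ref{psi}. For $\alpha<1$ it is the sum of its jumps, and for $\alpha>1$ it is their compensated sum. Such processes also occur in the solution of complex smoothing equations \cite{MM}. With mutually independent copies $W_i,W_j'$ of $W$ and $Z_{ij}$ of $Z$, define
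$$
\mathcal Z_n=\big(Z_{ij}(W_iW_j'/n)\big)_{1\le i,j\le n}.
$$

Fix $r\ge1$. For an $n\times r$ matrix $U$ with rows $U_i$, let $\|U\|_\alpha=(\sum_i|U_i|^\alpha)^{1/\alpha}$, where $|U_i|$ is the Euclidean norm. To deterministic $n\times r$ matrices $U_n,V_n$ we associate the scale
\begin{equation}\label{scale}
\eps_n=\eps_n(\theta)=n^{-1/\alpha}\,\|U_n\|_\alpha\|V_n\|_\alpha .
\end{equation}
We write $X_n\approx Y_n$ if both sequences are tight and $\E g(X_n)-\E g(Y_n)\to0$ for all bounded continuous $g$. Polynomials are identified with their coefficient vectors. The abbreviation w.h.p.\ means with probability tending to one.

\subsection{Fluctuations of the outliers}

\begin{theorem}\label{main}
Let $C_n=V_n\Theta U_n^T$, where $\Theta$ is a fixed $r\times r$ matrix, $U_n^TV_n=I_r$, and $U_n,V_n$ have bounded operator norm and $o(\sqrt n)$ nonzero rows. Let $\theta$ be a regular eigenvalue of $\Theta$, with algebraic multiplicity $\ell$, spectral projection $\Pi$, and largest Jordan block of size $p$. Put $N=(\Theta-\theta)^{p-1}\Pi$.

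Then w.h.p.\ $A_n+C_n$ has exactly $\ell$ eigenvalues $\lambda_{n,1},\dots,\lambda_{n,\ell}$ within distance $1/\log n$ of $\theta$, and, as polynomials in $x$,
$$
\prod_{k=1}^\ell\Big(x-\frac{\lambda_{n,k}-\theta}{\eps_n^{1/p}}\Big)\ \approx\ x^\ell\det\Big(I_r-\frac{\theta}{x^p}\,N\,\frac{U_n^T\mathcal Z_nV_n}{\eps_n}\Big).
$$
\end{theorem}

Under these assumptions $n^{-1/\alpha}\le\eps_n=o(n^{-1/2})$. The theorem applies, for instance, to any fixed matrix $\Theta$ placed in the upper left corner, and then $\eps_n$ has order $n^{-1/\alpha}$. We spell out the rank one case. Below, $E_{ij}$ denotes a matrix unit, and $W,W',Z$ are independent.

\begin{corollary}\label{rankone}
Let $r=1$ in Theorem \ref{main}, and let $\lambda_n$ be the outlier near $\theta$.
\begin{enumerate}
\item The sequence $(\lambda_n-\theta)/\eps_n$ is tight, and none of its subsequential limits is constant.
\item Suppose that $\UU\supset(0,\infty)$, as is the case when $\xi$ has a density on $\mathbb R$ or on $\CC$. Then $Z$ is strictly $\alpha$-stable, and for $C_n=\theta E_{11}$,
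$$
n^{1/\alpha}(\lambda_n-\theta)\law\theta\,(WW')^{1/\alpha}Z(1).
$$
If instead $C_n=\frac{\theta}{s_n}\sum_{i,j\le s_n}E_{ij}$ with $s_n\to\infty$ and $s_n=o(\sqrt n)$, then
$$
s_n^{1-2/\alpha}\,n^{1/\alpha}(\lambda_n-\theta)\law\theta Z(1).
$$
\item Suppose that $\xi=1$, $|\theta|>\sqrt d$, $\theta\ne d$ and $C_n=\theta E_{11}$. Then
$$
\eps_n=n^{-\log|\theta|/\log d},\qquad \nu=\sum_{k\in\mathbb Z}d^k\delta_{\theta^{-k}} .
$$
Let $L_n=\lfloor\log_dn\rfloor$. Along any subsequence with $d^{L_n}/n\to s$,
$$
\theta^{L_n}(\lambda_n-\theta)\law\theta Z(sWW').
$$
No deterministic centering and scaling of $\lambda_n$ has a nonconstant limit in law along the full sequence.
\end{enumerate}
\end{corollary}

For example, in the unweighted model a diagonal spike $\theta=d^{10}$ produces an outlier at distance of order $n^{-10}$. For standard complex Gaussian weights, $Z$ is rotation invariant and $\alpha$ solves $d\,\Gamma(1+\alpha/2)=|\theta|^\alpha$.

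\begin{remark}
If $|\theta|>\rho$ and $\theta$ is not regular, then $A_n$ itself has an eigenvalue near $\theta$ with non-vanishing probability, due either to its mean or to a short cycle (see Lemma \ref{limitq}). We do not treat these resonances, diverging degree, or supports of size $\sqrt n$ and larger. Note that the scale in the second part of (2) reaches the dense scale $n^{-1/2}$ precisely when $s_n$ has order $\sqrt n$.
\end{remark}

\subsection{Fluctuations of the resolvent}
Let $\mathcal D=\{|z|<1/\rho\}$, and let $H(\mathcal D)$ be the space of holomorphic functions on $\mathcal D$ with the topology of locally uniform convergence. Put
$$
q_n(z)=\det(I-zA_n),\qquad G(z)=(I-zA_n)^{-1},
$$
with $G(z)=0$ if $q_n(z)=0$. Theorem \ref{main} rests on the following result.

\begin{theorem}\label{resolvent}
Let $\theta$ be regular, and let $U_n,V_n$ be nonzero deterministic $n\times r$ matrices with $o(\sqrt n)$ nonzero rows. Then $q_n(1/\theta)\neq0$ w.h.p., and
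$$
\eps_n^{-1}\,U_n^T\big(G(1/\theta)-I\big)V_n\ \approx\ \eps_n^{-1}\,U_n^T\mathcal Z_nV_n .
$$
\end{theorem}

Formally, $G_{ij}$ is a sum over the walks from $i$ to $j$, and the jumps of $Z_{ij}$ are its largest terms. The moduli of such terms are studied in first passage percolation. There, optimal paths in sparse random graphs converge to a Cox process directed by a product of two martingale limits. See \cite{BHH}, \cite{DSS} (which includes the oscillations in the lattice case), and \cite{MaM} for signed passage times. We borrow from that subject the idea of growing a tree from each endpoint.

Convergence of the largest terms does not determine the resolvent. For $\alpha\ge1$ the jumps are not absolutely summable, and for $|\theta|<|\kappa|$ the Neumann series diverges w.h.p. We control the remaining terms by applying the characteristic polynomial method of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}, used for sparse matrices in \cite{Coste,Han}, \emph{conditionally on the two trees}. Once the trees have about $\sqrt n$ vertices, the relevant walks use only a bounded number of edges outside them. They can then be read from finitely many Taylor coefficients of an adjugate, and an $L^2$ bound on that adjugate controls the rest.

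\subsection{Outliers created by one large entry}
The perturbation $tE_{12}$ is nilpotent, so for bounded $t$ it should create no outliers. Our last result describes what happens when $t$ grows. Let $\mathcal S_n$ be the event that there is a directed path from $2$ to $1$. Its probability tends to $\varsigma^2$.

\begin{theorem}\label{large}
Let $t_n\in\CC$ be deterministic.
\begin{enumerate}
\item If $t_n=o(\sqrt n)$, then $\det(I-z(A_n+t_nE_{12}))-q_n(z)\to0$ in probability in $H(\mathcal D)$.
\item Suppose that $\log|t_n|/\log n\to\beta\in(0,\infty)$. For every bounded continuous $g:\CC\to\mathbb R$ supported in $\{|\lambda|>\rho\}$,
$$
\frac1{\log n}\sum_{\lambda\in\operatorname{Spec}(A_n+t_nE_{12})}g(\lambda)-\one_{\mathcal S_n}\int g\,d\sigma_\beta\longrightarrow0
$$
in probability. Eigenvalues are counted with multiplicity, and $\sigma_\beta$ is the rotation invariant measure on $\{|\lambda|>\rho\}$ given by
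$$
\sigma_\beta\{|\lambda|>x\}=\frac{\one\{\beta\alpha(x)>1\}}{\alpha(x)\,m(x)},\qquad x>\rho .
$$
\end{enumerate}
\end{theorem}

For $\xi=1$ we have $\alpha m=\log d$, so the threshold exponent is exactly $1/2$. An entry of size $o(\sqrt n)$ leaves the limiting outliers unchanged. On $\mathcal S_n$, an entry of size $n^\beta$ with $\beta>1/2$ creates $(1+o(1))\log_dn$ outliers, equidistributed on the circle of radius $d^\beta$.

\section{Second moment bounds for the characteristic polynomial}

We write $A=A_n$, use $\|\cdot\|$ for the Euclidean and operator norms, and let $\one$ be the all-ones vector. Constants $C,c>0$ do not depend on $n$. The first lemma uses the orthogonality of minors, as in \cite{BCG}.

\begin{lemma}\label{minors}
Let $X$ be an $n\times n$ matrix with independent centered entries of variance at most $\sigma^2/n$. Let $M$ be deterministic and invertible, put $Q=M^{-1}$, and suppose that $\gamma:=\sigma^2\|Q\|_{\HS}^2/n<1$. Then
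$$
\E|\det(M-X)|^2\le\frac{|\det M|^2}{1-\gamma},
$$
and for all $u,v\in\CC^n$,
$$
\E\big|u^T\adj(M-X)v-\det(M-X)\,u^TQv\big|^2\le\frac{\sigma^2|\det M|^2\,\|Q^Tu\|^2\|Qv\|^2}{n(1-\gamma)^2}.
$$
\end{lemma}

\begin{proof}
We have $\det(M-X)=\det M\,\det(I-XQ)$, and the Cauchy--Binet formula gives
$$
\det(I-XQ)=\sum_k(-1)^k\sum_{|J|=|J'|=k}\det X_{JJ'}\,\det Q_{J'J}.
$$
Distinct minors of $X$ are orthogonal in $L^2$, and $\E|\det X_{JJ'}|^2\le k!(\sigma^2/n)^k$. The sum $\sum|\det Q_{J'J}|^2=\|\wedge^kQ\|_\HS^2$ is the $k$-th elementary symmetric function of the squared singular values of $Q$, so it is at most $\|Q\|_\HS^{2k}/k!$. This proves the first bound.

Put $x=Qv$, $y=Q^Tu$ and $Q'=Q+xy^T$. By the rank one determinant formula and the identity $(M-X)^{-1}-Q=Q(I-XQ)^{-1}XQ$, the expression in the second bound equals
$$
\det M\,\big(\det(I-XQ)-\det(I-XQ')\big).
$$
This is a polynomial identity in $X$, so it also holds when $M-X$ is singular. The operator $\wedge^kQ'-\wedge^kQ$ is the composition of contraction with $y$, the map $\wedge^{k-1}Q$, and exterior multiplication by $x$. Hence
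$$
\|\wedge^kQ'-\wedge^kQ\|_\HS^2\le\|x\|^2\|y\|^2\,\frac{\|Q\|_\HS^{2k-2}}{(k-1)!}.
$$
Orthogonality and $\sum_kk\gamma^{k-1}=(1-\gamma)^{-2}$ give the second bound.
\end{proof}

\begin{lemma}\label{apriori}
Let $K\subset\mathcal D$ be compact, and let $u,v\in\CC^n$ each have at most $\sqrt n$ nonzero coordinates. Then for large $n$,
$$
\E\sup_{z\in K}\big|u^T\big(\adj(I-zA)-q_n(z)I\big)v\big|^2\le C_K\|u\|^2\|v\|^2/n .
$$
\end{lemma}

\begin{proof}
Choose $R<1/\rho$ with $K\subset\{|z|<R\}$ and $R|\kappa|\ne1$. For $|z|=R$, apply Lemma \ref{minors} to $X=z(A-\E A)$ and $M=I-z\E A$. Here
$$
\sigma=R\rho<1,\qquad\det M=1-z\kappa,\qquad Q=I+\frac{z\kappa}{1-z\kappa}\,\frac{\one\one^T}{n}.
$$
Thus $\gamma\to\sigma^2$, $\|Q\|\le C$ and $|u^T(Q-I)v|\le C\|u\|\|v\|/\sqrt n$. This gives the bound at each point of the circle, and Cauchy's formula gives it for the supremum over $K$.
\end{proof}

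Next we describe the limit of $q_n$; for $\xi=1$ it was found in \cite{Coste}. Let $\mathcal C_k$, $k\ge1$, be independent Poisson point processes on $\CC$ with intensities $(d^k/k)\operatorname{Law}(\xi_1\cdots\xi_k)$.

\begin{lemma}\label{limitq}
Almost surely, the formal power series
$$
q(z)=\prod_{k\ge1}\prod_{y\in\mathcal C_k}(1-yz^k)
$$
and $q(z)/(1-\kappa z)$ converge on $\mathcal D$. The zeros of $q$ in $\mathcal D$ are those of $1-\kappa z$ and of the factors $1-yz^k$. In particular, $q(1/\theta)\ne0$ almost surely for each regular $\theta$.
\end{lemma}

\begin{proof}
As formal series,
$$
q(z)=(1-\kappa z)\exp\Big(-\sum_kz^k\Big(\sum_{y\in\mathcal C_k}y-\frac{\kappa^k}k\Big)\Big)\prod_k\prod_{y\in\mathcal C_k}(1-yz^k)e^{yz^k}.
$$
The $k$-th coefficient in the exponent is centered with variance $\rho^{2k}/k$, so that series converges on $\mathcal D$ almost surely. The last product converges absolutely and locally uniformly, because $\E\sum_k\sum_{y\in\mathcal C_k}|y|^2R^{2k}<\infty$ for $R<1/\rho$.
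\end{proof}

\section{Renewal estimates and the limiting process}

In this section and the next, $\theta$ is a fixed regular point and $\mu=\kappa/\theta\ne1$. By \eqref{alpha}, the measure $\mathsf p(dy)=d\,|y|^\alpha\,\PP(\zeta\in dy)$ is a probability on $\UU$, under which $-\log|y|$ has mean $m$. Let $\mathsf R=\sum_{k\ge1}\mathsf p^{*k}$, with convolution in the group $\UU$. Let $\mathsf R_u$ be the image of $\mathsf R$ under multiplication by $u$. The next lemma is classical, and we recall its proof along the lines of \cite[Chapter XI]{Feller}.

\begin{lemma}\label{renewal}
We have $\sup_{t>0}\mathsf R\{t\le|y|\le et\}<\infty$. Moreover, $\mathsf R_u\to\mathsf h/m$ vaguely as $|u|\to\infty$ in $\UU$.
\end{lemma}

\begin{proof}
The first claim is the usual bound on the renewal measure of a real random walk with nonzero mean. It makes the family $(\mathsf R_u)$ vaguely relatively compact. Let $\mathsf R_\infty$ be a limit point. From $\mathsf R_u=\mathsf R_u*\mathsf p+\delta_u*\mathsf p$ and dominated convergence we get $\mathsf R_\infty=\mathsf R_\infty*\mathsf p$.

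Hence, for $g\in C_c(\UU)$, the bounded continuous function $v\mapsto\int g(vy)\,\mathsf R_\infty(dy)$ is $\mathsf p$-harmonic. By the Choquet--Deny theorem \cite{CD}, such a function is invariant under the closed group generated by the support of $\mathsf p$, which is $\UU$. So $\mathsf R_\infty$ is a multiple of $\mathsf h$. Blackwell's theorem for the real walk $-\log|y|$, in its lattice or non-lattice form \cite[XI.9]{Feller}, shows that the multiple is $1/m$.
\end{proof}

Put $\mathcal Pg(y)=d\,\E g(y\zeta)$ and $\phi(y)=e^{\ii\re y}-1-\ii\re y$, and define
\begin{equation}\label{Psi}
\Psi(x)=\sum_{k\ge1}\mathcal P^k\phi(x)+\ii\re\frac{\mu x}{1-\mu},\qquad x\in\CC .
\end{equation}
Since $|\mathcal P^k\phi(x)|\le|x|^2(\rho/|\theta|)^{2k}$, the function $\Psi$ is continuous. Also $\re\Psi\le0$.

\begin{lemma}\label{psi}
The process $Z$ exists and is unique in law. Write $\E e^{\ii\re(xZ(s))}=e^{s\psi(x)}$. Then $|\psi(x)|\le C|x|^\alpha$, and $\psi(ux)=|u|^\alpha\psi(x)$ for $u\in\UU$. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that
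\begin{equation}\label{Psipsi}
|\Psi(x)-\psi(x)|\le\epsilon|x|^\alpha+C_\epsilon,\qquad x\in\CC .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(y)=y/(1+|y|)$ and $\tau=(\chi-\mathcal P\chi)/(1-\mu)$. Both functions are bounded and continuous. The identity map satisfies $\mathcal P\,\mathrm{id}=\mu\,\mathrm{id}$, so
$$
\mathrm{id}-\tau=\frac{(1-\mathcal P)(\mathrm{id}-\chi)}{1-\mu}.
$$
As $|y-\chi(y)|\le|y|^2$, it follows that $\tau(y)=y+O(|y|^2)$ and, by telescoping,
$$
\sum_{k\ge1}\mathcal P^k(\mathrm{id}-\tau)=\frac{\mu\,\mathrm{id}-\mathcal P\chi}{1-\mu}.
$$
Put $g_t(y)=e^{\ii\re(ty)}-1-\ii\re(t\tau(y))$. Substituting the last display in \eqref{Psi} gives, for $t\in\CC$ and $u\in\UU$,
$$
\Psi(tu)=\sum_{k\ge1}\mathcal P^kg_t(u)+\ii\re\frac{t\,\mathcal P\chi(u)}{1-\mu}
=|u|^\alpha\int\frac{g_t(y)}{|y|^\alpha}\,\mathsf R_u(dy)+O(|t|).
$$
For bounded $t$ we have $|g_t(y)|\le C\min(1,|y|^2)$. Since $0<\alpha<2$, the bound on annuli in Lemma \ref{renewal} controls the integral near $0$ and $\infty$, uniformly in $u$. The vague convergence in that lemma then gives
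\begin{equation}\label{Psilimit}
|u|^{-\alpha}\Psi(tu)\longrightarrow\psi(t):=\int g_t\,d\nu\qquad(|u|\to\infty,\ u\in\UU),
\end{equation}
locally uniformly in $t$. The function $\psi$ is a L\'evy--Khintchine exponent with L\'evy measure $\nu$ and truncation function $\tau$. Replacing $u$ by $uv$ in \eqref{Psilimit} gives $\psi(tv)=|v|^\alpha\psi(t)$ for $v\in\UU$, which is \eqref{scaling}.

Every $x\ne0$ can be written as $tu$ with $u\in\UU$ and $t$ in a fixed compact annulus. This gives $|\psi(x)|\le C|x|^\alpha$ and, by \eqref{Psilimit}, also \eqref{Psipsi}.

Finally, two processes with the required properties differ by a drift $b$ such that $ub=|u|^\alpha b$ for all $u\in\UU$. If $b\ne0$, then $\zeta=|\zeta|^\alpha$ almost surely. This forces $\mu=1$, which is excluded.
\end{proof}

We now stop the weighted Galton--Watson tree at a level $t\in(0,\infty]$. The root is \emph{active}. A child $x$ of an active vertex is active if $|w_x|>t$, and \emph{frozen} otherwise. The stopped tree consists of the active and frozen vertices. Let $W(t)=\sum_{a\text{ frozen}}|w_a|^\alpha$.

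\begin{lemma}\label{stopped}
The expected size of the stopped tree is at most $C(1+t^{-\alpha})$. Moreover, $\E W(t)=1$, and $W(t)\to W$ in $L^1$ as $t\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{renewal}, the expected number of active vertices is at most
$$
1+\sum_{k\ge1}d^k\,\PP(|\zeta_1\cdots\zeta_k|>t)=1+\int_{|y|>t}|y|^{-\alpha}\,\mathsf R(dy)\le1+Ct^{-\alpha}.
$$
Each has $d$ children on average, which proves the first claim. As the stopped tree is finite, $W=\sum_{a\text{ frozen}}|w_a|^\alpha W^{(a)}$, where the $W^{(a)}$ are, given the stopped tree, independent copies of $W$. So $W(t)$ is the conditional expectation of $W$ given the stopped tree. These trees increase to the whole tree as $t\downarrow0$, and the martingale convergence theorem applies.
\end{proof}

\section{Fluctuations of the resolvent}

This section proves Theorem \ref{resolvent}. We drop the index $n$ from $U_n,V_n$ and normalize $\|U\|_\alpha=\|V\|_\alpha=1$, so that $\eps_n=n^{-1/\alpha}$. Let $S$ be the set of $i$ with $U_i\ne0$ or $V_i\ne0$. Fix $\delta\in(0,1)$, which will tend to zero after $n\to\infty$, and put
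$$
\eta=(\delta\sqrt n)^{-1/\alpha}.
$$
Fix also a radius $R\in(1/|\theta|,1/\rho)$ with $R|\kappa|\ne1$.

\subsection{Exploring the graph}
Initially the vertices of $S$ are discovered. From each $i\in S$ we grow a forward tree, stopped at level $\eta/|U_i|$. That is, we reveal the row of each active vertex and take its out-neighbours as its children, which are now discovered. Then from each $j\in S$ we grow a backward tree in the same way, using columns and in-neighbours, stopped at level $\eta/|V_j|$. In both cases $w_x$ is the product of the entries of $A/\theta$ along the tree path between $x$ and its root.

The exploration \emph{fails}, and is halted, if a newly revealed nonzero entry leads to a vertex that was already discovered, or if more than $\sqrt{\delta n}$ vertices have been discovered.

Suppose that it succeeds. Let $F$ and $B$ be the sets of active vertices of the forward and backward trees. Let $\mathcal L=\bigcup_i\mathcal L_i$ and $\mathcal L'=\bigcup_j\mathcal L_j'$ be the corresponding sets of frozen vertices, grouped by root. Let $T$ be the set of discovered vertices, and let $D$ be the matrix of revealed entries, with zeros elsewhere. Then:
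\begin{itemize}
\item the sets $\mathcal L$, $\mathcal L'$ and $F\cup B$ are disjoint, and the graph of $D$ is an oriented forest on $T$;
\item the rows of $D$ indexed by $\mathcal L$, and its columns indexed by $\mathcal L'$, vanish;
\item given the exploration, the entries $a_{xy}$ with $x\notin F$ and $y\notin B$ are i.i.d.\ with their original law.
\end{itemize}
If $q_n(1/\theta)\neq0$, we can iterate the identity $G=I+\theta^{-1}AG$ along a forward tree, and $G=I+\theta^{-1}GA$ along a backward tree. This gives
\begin{equation}\label{exact}
G_{ij}(1/\theta)-\one\{i=j\}=\sum_{a\in\mathcal L_i}\sum_{b\in\mathcal L_j'}w_aw_b\,G_{ab}(1/\theta),\qquad i,j\in S .
\end{equation}

Call the exploration \emph{good} if it succeeds, all degrees in the graph of $D$ are at most $\log n$, and
\begin{equation}\label{good}
\sum_{k\ge1}R^{2k}\|D^k\|_\HS^2\le n^{3/4}.
\end{equation}

\begin{lemma}\label{coupling}
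The exploration can be coupled with $2|S|$ independent weighted Galton--Watson trees, stopped at the same levels, so that with probability at least $1-C\sqrt\delta-o(1)$ it is good and agrees with these stopped trees. For large $n$, their expected total size is at most $C\delta\sqrt n$. The constant $C$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{stopped}, the expected total size is at most $C(|S|+\eta^{-\alpha})\le C\delta\sqrt n$. So it exceeds $\sqrt{\delta n}$ with probability at most $C\sqrt\delta$.

Suppose that $n'\le\sqrt{\delta n}$ vertices have been discovered. The next step meets one of them with probability at most $dn'/n$. The number of new vertices it finds is $\operatorname{Bin}(n-n',d/n)$, which is within total variation distance $(d^2+dn')/n$ of $\operatorname{Poi}(d)$. There are at most $2\sqrt{\delta n}$ steps, so these errors sum to $O(\delta)$.

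W.h.p.\ all degrees in the graph of $A$ are at most $\log n$. The left side of \eqref{good} is a sum over the directed paths of the forest, and we bound its mean for the Galton--Watson trees. The paths between a given active vertex and its descendants contribute at most $\sum_k(R\rho)^{2k}<\infty$ on average. The paths passing through a given root contribute at most the square of this sum. The mean is therefore $O(\sqrt n)$, and Markov's inequality gives \eqref{good} w.h.p.
\end{proof}

\subsection{The conditional limit}
The next proposition is the main step. It holds for every deterministic sequence of good outcomes, and hence uniformly over good outcomes.

\begin{proposition}\label{conditional}
For each $n$, fix a good outcome of the exploration, and let $\E'$ denote the conditional expectation. Let $(h_{ab})_{a\in\mathcal L,b\in\mathcal L'}$ be a deterministic matrix of rank at most $r$, with $|h_{ab}|\le K$ for a constant $K$. Then
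$$
\E'\exp\Big(\ii\re\sum_{a,b}h_{ab}G_{ab}(1/\theta)\Big)-\exp\Big(\frac1n\sum_{a,b}\Psi(h_{ab})\Big)\longrightarrow0 .
$$
Under the conditional law, $q_n$ converges in law to $q$ in $H(\{|z|<R\})$.
\end{proposition}

\begin{proof}
Define the polynomial
$$
f_n(z)=\sum_{a,b}h_{ab}\adj(I-zA)_{ab}.
$$
Since $\mathcal L\cap\mathcal L'=\emptyset$, we have the identity of formal series
$$
f_n(z)=q_n(z)\sum_{k\ge1}Y_{n,k}z^k,\qquad Y_{n,k}=\sum_{a,b}h_{ab}(A^k)_{ab}.
$$
We show that $(q_n,f_n)$ is tight, and then identify the limits of its coefficients.

\smallskip
\emph{Step 1: tightness.} Let $|z|=R$. We apply Lemma \ref{minors} with $\sigma=R\rho$ and
$$
M=I-z\E'A=I-zD-\frac{z\kappa}n\one_{F^c}\one_{B^c}^T .
$$
The matrix $D$ is nilpotent. Put $Q_0=(I-zD)^{-1}$. Two vertices of a forest are joined by at most one path, so \eqref{good} gives $\|Q_0-I\|_\HS\le n^{3/8}$. The matrix $Q_0-I$ is supported on $T\times T$, and $|T|\le\sqrt n$. Therefore
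$$
\|Q_0\one_{F^c}\|+\|Q_0^T\one_{B^c}\|=O(n^{5/8}),\qquad\one_{B^c}^TQ_0\one_{F^c}=n+O(n^{7/8}).
$$
It follows that $\det M=1-z\kappa+o(1)$, which is bounded away from zero on the circle, and that
$$
Q=M^{-1}=Q_0+\frac{z\kappa}{n\det M}\,Q_0\one_{F^c}\one_{B^c}^TQ_0
$$
satisfies $\|Q-I\|_\HS=O(n^{3/8})$. Hence $\gamma\to(R\rho)^2<1$.

By the singular value decomposition, $(h_{ab})$ is a sum of at most $r$ matrices $uv^T$, with $u$ supported on $\mathcal L$, $v$ supported on $\mathcal L'$, and $\|u\|\|v\|\le K\sqrt n$. For such vectors $u^TQ_0=u^T$, $Q_0v=v$ and $u^Tv=0$. Their $\ell^1$ norms are at most $n^{1/4}$ times their Euclidean norms. The formula for $Q$ now gives
$$
\|Q^Tu\|\le C\|u\|,\qquad\|Qv\|\le C\|v\|,\qquad|u^TQv|\le Cn^{-1/2}\|u\|\|v\|\le CK .
$$
By Lemma \ref{minors}, $\E'|q_n(z)|^2$ and $\E'|f_n(z)|^2$ are bounded uniformly on $|z|=R$ for large $n$. Cauchy's formula and Montel's theorem give tightness in $H(\{|z|<R\})$.

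\smallskip
\emph{Step 2: short walks.} Let $\Gamma$ be the digraph of nonzero entries that were not revealed. Consider a fixed weakly connected digraph with $\mathsf v$ vertices and $\mathsf e$ edges, and require $\mathsf t$ of its vertices to lie in $T$. The expected number of its copies in $\Gamma$ is $O(n^{\mathsf v-\mathsf e-\mathsf t/2})$. As $\mathsf v\le\mathsf e+1$, this is $o(1)$ in each of the cases
\begin{equation}\label{forbidden}
\mathsf t\ge3;\qquad\mathsf e\ge\mathsf v\text{ and }\mathsf t\ge1;\qquad\mathsf e>\mathsf v .
\end{equation}

A \emph{bridge} is a directed self-avoiding path of positive length in $\Gamma$ whose two endpoints, and no other vertices, lie in $T$. Fix $k_0$, and call a walk \emph{short} if its length is at most $k_0$. If two distinct bridges or directed cycles share a vertex, their union satisfies \eqref{forbidden}. So does a self-intersecting walk in $\Gamma$ that meets $T$. Thus, w.h.p., the short bridges and short directed cycles of $\Gamma$ are pairwise vertex-disjoint, and every short walk in $\Gamma$ that meets $T$ is self-avoiding.

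Also, w.h.p.\ no short directed path of $D$ leads from the end of a short bridge to the start of a short bridge. Indeed, by the degree bound, $D$ has at most $n^{1/2+o(1)}$ short directed paths of positive length. For each of them, the probability that two disjoint short bridges, or a single one, are attached in this way is $O(1/n)$.

On these events, a short walk in the graph of $A$ with both ends in $T$ consists of edges of $D$ and at most one bridge. If it has positive length, it cannot be closed. If it goes from $\mathcal L$ to $\mathcal L'$, it can neither start nor end with an edge of $D$, so it is a single bridge. Writing $a_\omega$ for the product of the entries along $\omega$, we conclude that w.h.p.
\begin{align*}
Y_{n,k}&=\sum_{a\in\mathcal L,\,b\in\mathcal L'}h_{ab}\sum_{\substack{\omega:a\to b\text{ a bridge}\\|\omega|=k}}a_\omega\qquad(k\le k_0),\\
q_n(z)&\equiv\prod_{\substack{\omega\text{ a short directed}\\\text{cycle in }T^c}}(1-a_\omega z^{|\omega|})\pmod{z^{k_0+1}}.
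\end{align*}

\smallskip
\emph{Step 3: Poisson approximation.} Consider the indicators of all potential short bridges from $\mathcal L$ to $\mathcal L'$, and of all potential short directed cycles in $T^c$. All their edges are unrevealed, and each indicator is independent of those with which it shares no edge. By the process version of the Chen--Stein bound \cite[Theorem 2]{AGG}, this family is within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_2$ is the expected number of pairs of distinct present objects that share an edge, and $b_1$ is the sum of the products of the means over all pairs that share an edge.

By \eqref{forbidden}, $b_2=o(1)$. The indicators are positively correlated, and their means are $O(1/n)$ with bounded sum. So $b_1\le b_2+O(1/n)$.

The expected number of bridges of length $k$ from $a$ to $b$ is $(1+o(1))d^k/n$, and that of $k$-cycles is $(1+o(1))d^k/k$. Given the graph, the weights of disjoint objects are independent. The measures $n^{-1}\sum_{a,b}\delta_{h_{ab}}$ have mass at most one and are supported in $\{|h|\le K\}$. Passing to a subsequence, we may assume that they converge weakly to a measure $\pi$. Then the coefficients of $q_n$ and the variables $Y_{n,k}$ converge jointly in law to the coefficients of $q$ and to independent compound Poisson variables $Y_k$, with
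$$
\log\E e^{\ii\re(xY_k)}=d^k\int\E\big[e^{\ii\re(xh\xi_1\cdots\xi_k)}-1\big]\,\pi(dh).
$$

\smallskip
\emph{Step 4: evaluation at $1/\theta$.} Put $h_*=\int h\,\pi(dh)$. Then $\E Y_k=\kappa^kh_*$ and $\E|Y_k-\E Y_k|^2\le K^2\rho^{2k}$. By Lemma \ref{limitq}, the function
$$
f(z)=q(z)\Big(\sum_{k\ge1}(Y_k-\E Y_k)z^k+\frac{\kappa z\,h_*}{1-\kappa z}\Big)
$$
is almost surely holomorphic on $\mathcal D$. Its Taylor series is $q(z)\sum_kY_kz^k$. Tightness and convergence of coefficients give $(q_n,f_n)\law(q,f)$ on $\{|z|<R\}$. Since $q(1/\theta)\ne0$ almost surely,
$$
\sum_{a,b}h_{ab}G_{ab}(1/\theta)\law\sum_{k\ge1}\theta^{-k}(Y_k-\E Y_k)+\frac{\mu h_*}{1-\mu}.
$$
By \eqref{Psi}, the expectation of $e^{\ii\re(\cdot)}$ at this limit is $\exp\int\Psi\,d\pi$. As $\Psi$ is continuous, this proves the claim along the subsequence. Every subsequence contains such a further subsequence, so the proof is complete.
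\end{proof}

The proposition includes the empty exploration $S=\emptyset$. Letting $R\uparrow1/\rho$ in that case gives the unconditional statements
\begin{equation}\label{qn}
q_n\law q\ \text{ in }H(\mathcal D),\qquad q_n(1/\theta)^{-1}=O_\PP(1)\ \text{ for regular }\theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{resolvent}]
The first assertion follows from \eqref{qn}. For the second, we compare characteristic functions. Fix an $r\times r$ matrix $t$ and put $c_{ij}=n^{1/\alpha}U_i\,t\,V_j^T$. The characteristic functions at $t$ of the two matrices in the theorem are
\begin{align*}
\varphi_n(t)&=\E\exp\Big(\ii\re\sum_{i,j}c_{ij}\big(G(1/\theta)-I\big)_{ij}\Big),\\
\tilde\varphi_n(t)&=\E\exp\Big(\frac1n\sum_{i,j}\psi(c_{ij})W_iW_j'\Big).
\end{align*}
By Lemma \ref{psi},
\begin{equation}\label{cij}
n^{-1}|\psi(c_{ij})|\le C\|t\|^\alpha|U_i|^\alpha|V_j|^\alpha .
\end{equation}
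Hence $|1-\tilde\varphi_n(t)|\le C\|t\|^\alpha$, and the second sequence of matrices is tight. By L\'evy's continuity theorem along subsequences, it suffices to show that $\varphi_n(t)-\tilde\varphi_n(t)\to0$.

Put $h_{ab}=c_{ij}w_aw_b$ for $a\in\mathcal L_i$ and $b\in\mathcal L_j'$. This matrix has rank at most $r$, and the stopping rule gives
$$
|h_{ab}|\le\|t\|\,n^{1/\alpha}\eta^2=\|t\|\,\delta^{-2/\alpha}.
$$
By \eqref{exact}, Proposition \ref{conditional} and Lemma \ref{coupling},
\begin{equation}\label{ideal}
\varphi_n(t)=\E\exp\Big(\frac1n\sum_{a,b}\Psi(h_{ab})\Big)+O(\sqrt\delta)+o(1),
\end{equation}
where the right side is computed with the independent Galton--Watson trees. Let $W_i,W_j'$ be their martingale limits, and put $\hat W_i=W_i(\eta/|U_i|)$ and $\hat W_j'=W_j'(\eta/|V_j|)$. By Lemmas \ref{stopped} and \ref{coupling},
$$
\frac1n\,\E\sum_{a,b}|h_{ab}|^\alpha\le\|t\|^\alpha,\qquad\frac1n\,\E\big[|\mathcal L|\,|\mathcal L'|\big]\le C\delta^2 .
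$$
The exponential is $1$-Lipschitz on the left half-plane. So by \eqref{Psipsi}, replacing $\Psi$ by $\psi$ in \eqref{ideal} costs at most $\epsilon\|t\|^\alpha+CC_\epsilon\delta^2$. Since $w_aw_b\in\UU$, the scaling property of $\psi$ gives
$$
\sum_{a,b}\psi(h_{ab})=\sum_{i,j}\psi(c_{ij})\hat W_i\hat W_j' .
$$

It remains to remove the hats. For any constant $K_1$, the rows with $|U_i|\le K_1\eta$ contribute at most $|S|K_1^\alpha/(\delta\sqrt n)=o(1)$ to $\sum_i|U_i|^\alpha$. For the other rows the stopping level is below $1/K_1$. Letting $n\to\infty$ and then $K_1\to\infty$, Lemma \ref{stopped} gives
$$
\sum_i|U_i|^\alpha\,\E|\hat W_i-W_i|\longrightarrow0,
$$
and the same holds for $V$. Together with \eqref{cij} and independence, this yields
$$
\limsup_n|\varphi_n(t)-\tilde\varphi_n(t)|\le C\sqrt\delta+\epsilon\|t\|^\alpha+CC_\epsilon\delta^2 .
$$
Let $\delta\to0$ and then $\epsilon\to0$.
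\end{proof}

\section{Fluctuations of the outliers}

We now work under the assumptions of Theorem \ref{main}. Put $z_0=1/\theta$ and $\mathcal E(z)=U^T(G(z)-I)V$. Since $U^TV=I_r$, we have $\|U\|_\alpha\|V\|_\alpha\ge\|U\|\|V\|\ge1$. With H\"older's inequality on the nonzero rows, this gives
$$
n^{-1/\alpha}\le\eps_n=o(n^{-1/2}).
$$
Theorem \ref{resolvent} describes $\mathcal E$ at a single point. The next lemma extends it to a small disc.

\begin{lemma}\label{equicont}
For every $c>0$,
$$
\sup_{|z-z_0|\le n^{-c}}\|\mathcal E(z)-\mathcal E(z_0)\|=o_\PP(\eps_n).
$$
\end{lemma}

\begin{proof}
Let $\Phi_n(z)=U^T(\adj(I-zA)-q_n(z)I)V$. This matrix polynomial equals $q_n\mathcal E$ wherever $q_n\ne0$. For any two exponents,
$$
\big|\log\|U\|_\alpha-\log\|U\|_{\alpha'}\big|\le|1/\alpha-1/\alpha'|\log n,
$$
and likewise for $V$. As $\alpha(\cdot)$ is continuous, there is a fixed closed disc $\Delta\subset\mathcal D\setminus\{0\}$, centered at $z_0$, on which $\eps_n(1/z)\le n^{c/8}\eps_n$.

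For all but countably many $z\in\partial\Delta$, Theorem \ref{resolvent} and \eqref{qn} show that $\|\Phi_n(z)\|\le n^{c/4}\eps_n$ w.h.p. By Fubini's theorem, the subset of $\partial\Delta$ where this fails has length $o_\PP(1)$. By Lemma \ref{apriori}, w.h.p.\ $\|\Phi_n\|\le1\le n^{1/\alpha}\eps_n$ on all of $\Delta$.

The function $\log\|\Phi_n\|$ is subharmonic, so it is bounded by its Poisson integral. On the concentric disc of half the radius we obtain, uniformly,
$$
\log\big(\|\Phi_n(z)\|/\eps_n\big)\le(c/4+o_\PP(1))\log n .
$$
Cauchy's estimate now gives, w.h.p., $\|\Phi_n(z)-\Phi_n(z_0)\|\le n^{-c/2}\eps_n$ for $|z-z_0|\le n^{-c}$. By \eqref{qn}, $q_n(z)^{-1}=q_n(z_0)^{-1}+o_\PP(1)=O_\PP(1)$ uniformly on this last disc. Since $\Phi_n(z_0)=O_\PP(\eps_n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the usual reduction to an $r\times r$ determinant \cite{Tao,BGR}. By \eqref{qn} and Lemma \ref{apriori}, on the disc $|\lambda-\theta|\le1/\log n$ the function $q_n(1/\lambda)$ has no zero w.h.p., and $\mathcal E(1/\lambda)=O_\PP(n^{-1/2})$ uniformly. On this disc,
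$$
\det\big(I-\lambda^{-1}(A+C_n)\big)=\lambda^{-r}q_n(1/\lambda)\,d_n(\lambda),
$$
where
$$
d_n(\lambda)=\det\big(\lambda-\Theta-\Theta\,\mathcal E(1/\lambda)\big)=\det(\lambda-\Theta)+O_\PP(n^{-1/2}).
$$
By Rouch\'e's theorem, w.h.p.\ $d_n$ has exactly $\ell$ zeros in the disc.

Put $\lambda=\theta+x\eps_n^{1/p}$. Locally uniformly in $x\ne0$,
$$
\eps_n^{-\ell/p}\det(\lambda-\Theta)\to c_0x^\ell,\qquad\eps_n(\lambda-\Theta)^{-1}\Theta\to\theta Nx^{-p},
$$
for a constant $c_0\ne0$. Factoring $\det(\lambda-\Theta)$ out of $d_n$, and using Lemma \ref{equicont} with $c=1/(3p)$, we get
$$
\frac{d_n(\theta+x\eps_n^{1/p})}{c_0\,\eps_n^{\ell/p}}-x^\ell\det\Big(I_r-\frac\theta{x^p}N\,\frac{\mathcal E(z_0)}{\eps_n}\Big)\longrightarrow0
$$
in probability, uniformly on each circle centered at the origin.

Since $p\operatorname{rank}N\le\ell$, the second term is a monic polynomial of degree $\ell$. Its coefficients are tight by Theorem \ref{resolvent}. By the maximum principle, the convergence is locally uniform on $\CC$. Along any subsequence on which $\mathcal E(z_0)/\eps_n$ converges in law, Hurwitz's theorem shows that the $\ell$ rescaled zeros of $d_n$ converge in law to the roots of the limiting polynomial. Theorem \ref{resolvent} identifies this polynomial and completes the proof.
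\end{proof}

We shall use twice that $Z(s)$ has no atoms for $s>0$. This holds because $\nu$ is infinite \cite[Theorem 27.4]{Sato}.

\begin{proof}[Proof of Corollary \ref{rankone}]
For $r=1$, Theorem \ref{main} says that
$$
(\lambda_n-\theta)/\eps_n\approx\theta\,U^T\mathcal Z_nV/\eps_n .
$$

(1) Define
$$
\Lambda_n=\sum_{i,j}\frac{|U_i|^\alpha|V_j|^\alpha}{\|U\|_\alpha^\alpha\|V\|_\alpha^\alpha}\,W_iW_j' .
$$
This is a convex combination of copies of $WW'$, so the $\Lambda_n$ are uniformly integrable with mean one. Let $e^{-\Xi_n(t)}$ be the characteristic function of $U^T\mathcal Z_nV/\eps_n$ given the $W_i,W_j'$. By \eqref{cij}, $0\le\re\Xi_n(t)\le C\Lambda_n$ for $|t|\le1$. Integrating with respect to area,
$$
-\int_{|t|\le1}\re\psi(tx)\,dt\ge c\,\nu\{|y|\ge1/|x|\}\ge c'|x|^\alpha ,
$$
so $\int_{|t|\le1}\re\Xi_n(t)\,dt\ge c'\Lambda_n$. Therefore
$$
\int_{|t|\le1}\big(1-|\E e^{-\Xi_n(t)}|\big)\,dt\ge c'\,\E\big[\Lambda_ne^{-C\Lambda_n}\big].
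$$
The right side is bounded away from zero, which rules out a constant limit.

(2) If $\xi$ has a density, the ratios of points in the support of $\zeta$ form a set of positive measure in $\mathbb R^*$ or $\CC^*$. They generate an open subgroup of that group, so $\UU\supset(0,\infty)$. Now take $U=V$ to be the unit vector that is constant on the first $s_n$ coordinates. Then
$$
U^T\mathcal Z_nV\overset{\mathrm{law}}{=}\frac1{s_n}Z\Big(\frac1n\sum_{i\le s_n}W_i\sum_{j\le s_n}W_j'\Big).
$$
Both limits follow from \eqref{scaling}, with $s_n=1$ for the first and the law of large numbers for the second.

(3) Here $\UU=\theta^{\mathbb Z}$, $|\theta|^\alpha=d$ and $m=\log|\theta|$, and $\mathsf h/m$ is counting measure. This gives the formulas for $\eps_n$ and $\nu$, and \eqref{scaling} gives the subsequential limits. Every $s\in[1/d,1]$ occurs.

Suppose that some normalization of $\lambda_n$ had a nonconstant limit, and take $s=d^{-1/2}$. By convergence of types, $Z(sWW')$ would have the law of $cZ(WW')+b$ for some $c\in\CC^*$ and $b\in\CC$. Both $Z(sWW')$ and $Z(WW')$ have exactly one atom, at zero, so $b=0$. For each $x$,
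$$
\lim_{u\to0,\ u\in\UU}|u|^{-\alpha}\big(\E e^{sWW'\psi(ux)}-1\big)=s\psi(x).
$$
The same computation for $cZ(WW')$ gives $s\psi(x)=\psi(cx)$. So $s\nu$ is the image of $\nu$ under multiplication by $c$. The atoms of that image have masses in $d^{\mathbb Z}$, and those of $s\nu$ do not. This is a contradiction.
\end{proof}

\section{Perturbation by one large entry}

\begin{proof}[Proof of Theorem \ref{large}]
The reverse characteristic polynomial of $A+t_nE_{12}$ is
\begin{equation}\label{qhat}
\hat q_n(z)=q_n(z)-zt_n\adj(I-zA)_{21}.
\end{equation}
By Lemma \ref{apriori}, the last term is $O_\PP(|t_n|/\sqrt n)$, uniformly on compact subsets of $\mathcal D$. This proves (1).

We turn to (2). Off $\mathcal S_n$ we have $\hat q_n=q_n$, which by \eqref{qn} has $O_\PP(1)$ zeros in each compact subset of $\mathcal D$. So it suffices to work on $\mathcal S_n$.

For fixed $k$, w.h.p.\ there is no path from $2$ to $1$ of length at most $2k$. In that case $\mathcal S_n$ requires both the out-neighbourhood of $2$ and the in-neighbourhood of $1$ to reach depth $k$. Up to this depth, the two neighbourhoods converge to independent $\operatorname{Poi}(d)$ trees. Letting $k\to\infty$ gives $\limsup_n\PP(\mathcal S_n)\le\varsigma^2$.

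Fix $z$ with $1/z$ regular, and let $\alpha,\UU,W,Z$ correspond to $\theta=1/z$. Write $n^{1/\alpha}=c_nu_n$ with $u_n\in\UU$ and $c_n$ in a fixed compact annulus. Theorem \ref{resolvent} and \eqref{scaling} give
$$
n^{1/\alpha}G_{21}(z)\approx c_nZ\big(|c_n|^{-\alpha}WW'\big).
$$
Every subsequential limit has mass exactly $1-\varsigma^2$ at zero. Hence the event
$$
1/\log n\le n^{1/\alpha}|G_{21}(z)|\le\log n
$$
has probability at least $\varsigma^2-o(1)$. It is contained in $\mathcal S_n$. It follows that $\PP(\mathcal S_n)\to\varsigma^2$, and that this event holds w.h.p.\ given $\mathcal S_n$.

From now on we condition on $\mathcal S_n$. Since $\hat q_n=q_n(1-zt_nG_{21})$ wherever $q_n\ne0$, the last paragraph and \eqref{qn} show that, for almost every $z\in\mathcal D$,
$$
\Upsilon_n(z):=\frac{\log|\hat q_n(z)|}{\log n}\longrightarrow\Upsilon(z):=\max\Big(0,\ \beta-\frac1{\alpha(1/|z|)}\Big)
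$$
in probability. By \eqref{qhat}, on each compact subset of $\mathcal D$ we have $\Upsilon_n\le\beta$ w.h.p.

Realize the conditioned matrices on one probability space. By Fubini's theorem and the Borel--Cantelli lemma, every subsequence has a further subsequence along which, almost surely, the $\Upsilon_n$ are locally uniformly bounded above and converge to $\Upsilon$ almost everywhere. A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\mathrm{loc}}$ \cite[Theorem 4.1.9]{Hormander}. So $\Upsilon_n\to\Upsilon$ in $L^1_{\mathrm{loc}}(\mathcal D)$, in probability. Taking Laplacians, the zero counting measure of $\hat q_n$, divided by $\log n$, converges vaguely in probability to the Riesz measure of $\Upsilon$.

That measure is rotation invariant, and its mass on $\{|z|<e^s\}$ is the left derivative of $s\mapsto\Upsilon(e^s)$. Differentiating the relation $d\,\E|\xi|^\alpha e^{\alpha s}=1$ gives
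$$
\frac{\partial\alpha}{\partial s}=\frac\alpha m,\qquad\frac\partial{\partial s}\Big(-\frac1\alpha\Big)=\frac1{\alpha m}.
$$
So the image of the Riesz measure under $z\mapsto1/z$ is $\sigma_\beta$. Finally, $\Upsilon$ vanishes near $z=0$, so only $o_\PP(\log n)$ eigenvalues lie outside a large fixed disc. The convergence therefore extends from compactly supported test functions to the bounded ones in the statement.
\end{proof}

\end{document}
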